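\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\va{\varepsilon}
\def\ra{\rightarrow}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\sm{\backslash}

\begin{document}

\title{\bf A short proof of the Sudakov minoration\\ for thin supports with a common witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Bednorz's common witness theorem. This is a Sudakov type
minoration for a vector with an unconditional log-concave density and a family of
exponentially many points, each with a thin support and a common witness. The proof
assigns disjoint events to the points and bounds their probabilities by an elementary
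inequality for the arithmetic and harmonic means. It uses neither concentration of
measure nor the minoration for Bernoulli processes, and it removes the dependence on
the VC dimension.
\end{abstract}

\section{Introduction}\label{intro}

Let $X=(X_1,\ldots,X_n)$ be a random vector with a log-concave density $f$. We assume
throughout that $f$ is unconditional, i.e.\ even in each coordinate. For a finite set
$T\subset\R^n$ we study the process $X_t=\langle t,X\rangle$, $t\in T$.
\smallskip

\noindent
If $p\gs1$ and $|T|\ls e^p$, then replacing the maximum by the $\ell_p$ norm gives
$\E\max_{t\in T}X_t\ls e\max_{t\in T}\|X_t\|_p$. The Sudakov minoration is a converse
to this bound. It asserts that $\E\max_{t\in T}X_t\gs K^{-1}A$ whenever $|T|\gs e^{Cp}$
and $\|X_t-X_s\|_p\gs A$ for distinct $s,t\in T$.
\smallskip

\noindent
Bednorz \cite{Bed} reduced this question to points with thin supports
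$I(t)=\{i:\;t_i\neq0\}$, of size at most $p$, whose separation comes from the variables
$$
X_{t\sm s}=\sum_{i\in I(t)\sm I(s)}t_iX_i .
$$
Each point $t$ then has a set $S(t)\subset T$ of neighbors $s$ for which $X_{t\sm s}$
has a large $p$-th moment, and
\begin{equation}\label{neigh}
s\in S(t)\;\;\mbox{or}\;\;t\in S(s)\qquad\mbox{for all distinct}\;s,t\in T.
\end{equation}
The point $t$ has a common witness if these variables can be large for all $s\in S(t)$
at once. We use this assumption in the form
\begin{equation}\label{wit}
\Big\|\min_{s\in S(t)}\sum_{i\in I(t)\sm I(s)}|t_i||X_i|\Big\|_p\gs A
\qquad\mbox{for all}\;t\in T\;\mbox{with}\;S(t)\neq\emptyset .
\end{equation}
The main result of \cite{Bed}, Theorem 5 there, gives a lower bound for
$\E\max_{t}\max_{s\in S(t)}|X_{t\sm s}|$ when common witnesses exist and
$\log|T|\gs C\max\{p,v\log(1+p)\}$, where $v$ is the VC dimension of the family of
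supports. We prove that (\ref{neigh}), (\ref{wit}), $\max_t|I(t)|\ls p$ and
$|T|\gs e^{4p}$ imply
$$
\E\max_{t\in T}\max_{s\in S(t)}|X_{t\sm s}|\gs\frac{A}{32}
\qquad\mbox{and}\qquad \E\max_{t\in T}X_t\gs\frac{A}{64}.
$$
This contains Bednorz's theorem, whatever the value of $v$. The earlier work is as
follows.
\begin{enumerate}
\item Classical cases. The minoration is due to Sudakov \cite{Sud} for Gaussian vectors,
to Talagrand \cite{Tal1,Tal2} for random signs and exponentials, and to Lata{\l}a
\cite{Lat1} for independent symmetric entries with log-concave tails. For unconditional
log-concave vectors it is proved in \cite{Lat2} when $|T|\gs e^{p^2}$.
\item Common witness. The proof in \cite{Bed} converts moments into threshold vectors,
appeals to the case of disjoint supports to bound the dimension, and combines Sauer's
lemma with the exponential concentration given by Klartag's theorem \cite{Kla}. A
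dimension free form of the last ingredient has since been obtained in \cite{MZ}.
\item Negative association. Bednorz, Martynek and Meller \cite{BMM1} show how to select
common witnesses on a large subfamily, and prove the minoration when
$|X_1|,\ldots,|X_n|$ are negatively associated. Their Lemma 5.2 is the closest
predecessor of our argument. It already plays a witness event on $I(s)$ against a
Bernoulli average over the other coordinates, essentially the function $G_s$ below. It
then applies negative association and Talagrand's minoration for random signs.
\item General unconditional vectors. In \cite{BMM2} the same authors present what they
call a proof candidate for the full minoration in the unconditional case. Once common
witnesses are selected, it proceeds by the removal of a common core, a concentration
inequality derived from triangular transport, a free energy estimate and the minoration
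for random signs. Bednorz \cite{Bed2} characterizes $\E\max_tX_t$ up to constants, using
the Bernoulli theorem and majorizing measures.
\end{enumerate}
Our observation is that the inequality expressing negative association holds for
\emph{every} unconditional log-concave density, provided the events are dilated by a
factor of $2$ (Proposition \ref{corr}). If the expected maximum were small, this would
give pairwise disjoint events, one for each point of $T$, each of probability at least
$\frac14(2e)^{-p}$. So $T$ could not be large. The count is in the spirit of the proof of
the dual Sudakov inequality by disjoint Gaussian translates \cite[Section 3.3]{LT}.
\smallskip

\noindent
Section \ref{tools} contains three elementary tools, with proofs. In Section
\ref{simple} we recall the sets considered in \cite{Bed} and check that they fit our
assumptions. That section serves only to recover the original formulation. The theorem is
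proved in Section \ref{common}.
\smallskip

\noindent
The letters $C,C_0,C_1,K$ denote absolute constants. We write $\R^n_+=(0,\infty)^n$. A
minimum over the empty set is $+\infty$ and a maximum over the empty set is $0$.

\section{Basic tools}\label{tools}

We take the upper semicontinuous version of $f$. By unconditionality
$X=(\va_iY_i)_{i=1}^n$, where $Y_i=|X_i|$ and the $\va_i$ are independent symmetric
signs, independent of $Y$. The vector $Y$ has the log-concave density $g=2^nf$ on
$\R^n_+$. An even log-concave function on the line is nonincreasing on $[0,\infty)$, so
$g$ is bounded and nonincreasing in each coordinate.

\subsection{Two means and four functions}

Fix $I\subset\{1,\ldots,n\}$. For $x,y\in\R^n_+$ define $h(x,y)\in\R^n_+$ by
$$
h_i(x,y)=\frac{x_i+y_i}{2}\;\;\mbox{for}\;i\in I,\qquad
h_i(x,y)=\frac{2x_iy_i}{x_i+y_i}\;\;\mbox{for}\;i\notin I.
$$
The next lemma belongs to the family of four function inequalities of Ahlswede and
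Daykin \cite{AD} and of Cordero-Erausquin and Maurey \cite{CM}. Versions for
coordinatewise power means are studied by Madiman, Melbourne and Roberto \cite{MMR}, and
we claim no novelty for the lemma. Its proof is the usual proof of the
Pr\'ekopa--Leindler inequality (see \cite{Gar}) with one more identity.

\begin{lema}\label{four}
Let $f_1,f_2,f_3,f_4:\R^n_+\ra[0,\infty)$ be bounded integrable Borel functions with
$$
f_1(x)f_2(y)\ls f_3(h(x,y))\,f_4\Big(\frac{x+y}{2}\Big)\qquad\mbox{for all}\;x,y\in\R^n_+ .
$$
Then $\int f_1\int f_2\ls\int f_3\int f_4$.
\end{lema}
\begin{dwd}
The hypothesis is preserved when all four functions are multiplied by the indicator of
$(0,R)^n$, so we may assume that they have bounded supports.
\smallskip

\noindent
Let $n=1$. By homogeneity we may assume that $\int f_1=\int f_2=1$. Let $x(r),y(r)$,
$0<r<1$, be the quantile functions of the densities $f_1,f_2$. They are increasing, and
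for almost every $r$ their values are Lebesgue points of $f_1$ and $f_2$ respectively.
Differentiating $\int_0^{x(r)}f_1=\int_0^{y(r)}f_2=r$ gives $f_1(x)x'=f_2(y)y'=1$ a.e.
The functions $u=h(x,y)$ and $w=(x+y)/2$ are increasing too, and $u'w'\gs x'y'$ a.e.
Indeed, if $u=w$ this is the inequality between the arithmetic and geometric means, and
otherwise
$$
u'w'=\frac{(y^2x'+x^2y')(x'+y')}{(x+y)^2}=x'y'+\Big(\frac{yx'-xy'}{x+y}\Big)^2 .
$$
Hence $f_3(u)u'\cdot f_4(w)w'\gs1$ a.e. The change of variables inequality for
increasing functions and the Cauchy--Schwarz inequality give
$$
\int f_3\int f_4\gs\int_0^1f_3(u)u'\,dr\int_0^1f_4(w)w'\,dr\gs1 .
$$
For $n>1$ fix $x_n,y_n$ and apply the case of dimension $n-1$ to the sections of
$f_1,f_2,f_3,f_4$ with last coordinate $x_n$, $y_n$, $h_n(x,y)$, $(x_n+y_n)/2$
respectively. The result says that the four marginals on the last coordinate satisfy the
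hypothesis in dimension one, and that case completes the induction.
\end{dwd}

\subsection{Negative association up to a dilation}

\begin{prop}\label{corr}
Let $F,G:\R^n_+\ra[0,\infty]$ be Borel and nondecreasing in each coordinate. Suppose that
$F$ depends only on the coordinates in $I$ and $G$ only on those outside $I$. Then for
all $a,b>0$
$$
\P\big(F(2Y)\gs a,\;G(Y/2)<b\big)\gs\P(F(Y)\gs a)\,\P(G(Y)<b).
$$
\end{prop}
\begin{dwd}
Let $U=\{F\gs a\}$, $V=\{G<b\}$ and $W=\{z:\;2z\in U,\;z/2\in V\}$. Take $x\in U$,
$y\in V$ and put $z=h(x,y)$. Then $2z_i\gs x_i$ for $i\in I$ and $z_i/2\ls y_i$ for
$i\notin I$, so $z\in W$. Moreover $z\ls(x+y)/2$ coordinatewise, and since $g$ is
log-concave and nonincreasing,
$$
g(x)g(y)\ls g\Big(\frac{x+y}{2}\Big)^2\ls g(z)\,g\Big(\frac{x+y}{2}\Big).
$$
Now apply Lemma \ref{four} to $g1_U$, $g1_V$, $g1_W$ and $g$.
\end{dwd}

\subsection{Moments and tails}

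The last tool is a standard property of variables with log-concave tails.

\begin{lema}\label{tail}
Let $F:\R^n_+\ra[0,\infty)$ be concave, $p\gs1$ and $\|F(Y)\|_p\gs A>0$. Then
$\P(F(Y)\gs A/2)\gs e^{-p}$.
\end{lema}
\begin{dwd}
Since $F$ is concave and the law of $Y$ is log-concave, $Q(r)=\P(F(Y)\gs rA/2)$ is
log-concave on $[0,\infty)$. As $Q(0)=1$, we have $Q(r)\ls Q(1)^r$ for $r\gs1$. If
$Q(1)<e^{-p}$, then using $r\ls e^{r-1}$ we reach the contradiction
$$
2^p\ls\int_0^\infty pr^{p-1}Q(r)\,dr\ls1+\int_1^\infty pe^{(p-1)(r-1)}e^{-pr}\,dr
=1+pe^{-p}<2 .
$$
\end{dwd}

\section{The simplified sets}\label{simple}

The theorem in \cite{Bed} is stated for isotropic $X$ and for sets of the form described
in Proposition 3 there. Let $p\gs1$. We call $T$ \emph{simplified} if $0\in T$ and there
are numbers $k_i\gs\rho$ such that
\begin{enumerate}
\item $t_i\in((k_i-2\rho)_+,k_i)\cup\{0\}$ for all $t\in T$ and all $i$;
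\item $\sum_{i\in I(t)}k_i\ls\rho p/(2\log\frac1\rho)$ for all $t\in T$;
\item $\|X_t-X_s\|_p\gs p/2$ for distinct $s,t\in T$.
\end{enumerate}
As in \cite{Bed}, where the second bound is written as $2C_0\delta p$, the number
$0<\rho\ls e^{-1}$ is a sufficiently small absolute constant. With
$\bar k_i=k_i1_{k_i>4\rho}$, the neighbors of $t$ are defined by
\begin{equation}\label{St}
S(t)=\Big\{s\in T:\;\Big\|\sum_{i\in I(t)\sm I(s)}\bar k_iX_i\Big\|_p\gs\frac p8\Big\}.
\end{equation}
To check (\ref{neigh}) we use a well known consequence of the estimates of
Bobkov--Nazarov \cite{BN} and Gluskin--Kwapie\'n \cite{GK}, see the proof of Theorem 4.3
in \cite{Lat2}. If $X$ is isotropic, unconditional and log-concave, then
\begin{equation}\label{bn}
\|X_w\|_p\ls C_1(p\|w\|_\infty+\sqrt p\,\|w\|_2)\qquad\mbox{for}\;w\in\R^n,\;p\gs1 .
\end{equation}
The only smallness we require is $\rho\ls(32C_1)^{-1}$.

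\begin{lema}\label{check}
Let $X$ be isotropic and $T$ simplified. Then $|I(t)|\ls p/2$ and $\bar k_i\ls2t_i$ for
all $t\in T$, $i\in I(t)$, and the sets (\ref{St}) satisfy (\ref{neigh}).
\end{lema}
\begin{dwd}
The first claim follows from condition 2 and $k_i\gs\rho$, the second from condition 1.
For $s\neq t$ write
$$
t-s=\bar k1_{I(t)\sm I(s)}-\bar k1_{I(s)\sm I(t)}+w .
$$
The vector $w$ has at most $p$ nonzero coordinates, and $\|w\|_\infty\ls4\rho$ by
condition 1. Thus (\ref{bn}) gives $\|X_w\|_p\ls8C_1\rho p\ls p/4$. By condition 3 one of
the other two terms defines a variable of $L_p$ norm at least $p/8$.
\end{dwd}

\section{Common witness}\label{common}

In the following theorem $X$ need not be isotropic and $T$ need not be simplified.

\begin{theo}\label{main}
Let $X$ have an unconditional log-concave density, and let $p\gs1$, $A>0$. Let
$T\subset\R^n$ be finite, with $|T|\gs e^{4p}$ and $|I(t)|\ls p$ for all $t\in T$. Suppose
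that sets $S(t)\subset T$ satisfy (\ref{neigh}) and (\ref{wit}). Then there is $s\in T$
such that
\begin{equation}\label{one}
\E\max_{t:\;s\in S(t)}|X_{t\sm s}|\gs\frac{A}{32}.
\end{equation}
Consequently
\begin{equation}\label{two}
\E\max_{t\in T}\max_{s\in S(t)}|X_{t\sm s}|\gs\frac{A}{32}
\qquad\mbox{and}\qquad\E\max_{t\in T}X_t\gs\frac{A}{64}.
\end{equation}
\end{theo}
\begin{dwd}
For $s\in T$ consider the event
$$
E_s=\Big\{\min_{t\in S(s)}X_{s\sm t}\gs\frac A4,\;\;
\max_{t:\;s\in S(t)}|X_{t\sm s}|<\frac A4\Big\}.
$$
If $s\in S(t)$, then $X_{t\sm s}\gs A/4$ on $E_t$ and $|X_{t\sm s}|<A/4$ on $E_s$. So by
(\ref{neigh}) these events are pairwise disjoint.
\smallskip

\noindent
Suppose that (\ref{one}) fails for every $s$. For $y\in\R^n_+$ put
$$
F_s(y)=\min_{t\in S(s)}\sum_{i\in I(s)\sm I(t)}|s_i|y_i,\qquad
G_s(y)=\E\max_{t:\;s\in S(t)}\Big|\sum_{i\in I(t)\sm I(s)}t_i\va_iy_i\Big| .
$$
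Both functions are positively homogeneous and nondecreasing in each coordinate. For $G_s$
this holds because its formula is convex and even in each $y_i$. Moreover $F_s$ depends
only on the coordinates in $I(s)$, and $G_s$ only on the others. By (\ref{wit}) and Lemma
\ref{tail} we have $\P(F_s(Y)\gs A/2)\gs e^{-p}$, which is trivial if $S(s)=\emptyset$.
Since $\E G_s(Y)<A/32$, Markov's inequality gives $\P(G_s(Y)<A/16)\gs1/2$. Hence by
Proposition \ref{corr}
$$
\P\Big(F_s(Y)\gs\frac A4,\;G_s(Y)<\frac A8\Big)\gs\frac12e^{-p}.
$$
Condition on a value of $Y$ in this event. The first requirement in $E_s$ holds if
$\va_i=\mathrm{sign}(s_i)$ for all $i\in I(s)$, which has probability at least $2^{-p}$.
The second involves only the signs outside $I(s)$, and by Markov's inequality it holds
with probability at least $1/2$. Therefore $\P(E_s)\gs\frac14(2e)^{-p}$ for every $s$.
Disjointness gives $|T|\ls4(2e)^p<e^{4p}$. This contradiction proves (\ref{one}).
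\smallskip

\noindent
The first bound in (\ref{two}) follows at once. For the second take $s$ as in
(\ref{one}). The conditional expectation of $X_t$ given $(X_i)_{i\notin I(s)}$ is
$X_{t\sm s}$, and $X_{s\sm s}=0$. By Jensen's inequality and symmetry
$$
\E\max_{t\in T}X_t\gs\E\max_{t\in T}X_{t\sm s}\gs\frac12\E\max_{t\in T}|X_{t\sm s}|
\gs\frac{A}{64}.
$$
\end{dwd}

\noindent
We now obtain Theorem 5 of \cite{Bed}, with no condition on the VC dimension.

\begin{coro}\label{orig}
Let $X$ be isotropic, unconditional and log-concave. Let $T$ be simplified, with
$|T|\gs e^{4p}$, and let $S(t)$ be given by (\ref{St}). Suppose that for some $D>0$ and
every $t\in T$ with $S(t)\neq\emptyset$
$$
\Big\|\min_{s\in S(t)}\Big|\sum_{i\in I(t)\sm I(s)}k_i1_{k_i>4\rho}X_i\Big|\,\Big\|_p
\gs\frac pD .
$$
Then
$$
\E\max_{t\in T}\max_{s\in S(t)}|X_{t\sm s}|\gs\frac{p}{64D}
\qquad\mbox{and}\qquad\E\max_{t\in T}X_t\gs\frac{p}{128D}.
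$$
\end{coro}
\begin{dwd}
An isotropic log-concave vector has a log-concave density \cite{Bor}. By Lemma
\ref{check} the supports have at most $p$ elements, (\ref{neigh}) holds, and
$|\sum_{i\in J}\bar k_iX_i|\ls2\sum_{i\in J}|t_i||X_i|$ for all $J\subset I(t)$. So
Theorem \ref{main} applies with $A=p/(2D)$.
\end{dwd}

\noindent
We close with three comments on the assumptions.
\begin{enumerate}
\item Cardinality. In \cite{Bed} the condition is written as $\log|T|\gs Cv\log(1+p)$
with $C$ large. The last sentence of the statement there, and its proof, replace $v$ by
$p/\log(1+p)$ when $v$ is smaller than this number. The condition thus means
$\log|T|\gs C\max\{p,v\log(1+p)\}$, and Corollary \ref{orig} covers it with $C=4$. The
term $p$ cannot be omitted. Indeed, let the $X_i$ be independent symmetric exponentials
of variance one, so that $\|X_i\|_p\gs p/4$. Take $T=\{0,2e_1,\ldots,2e_n\}$ and
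$k_i=2+\rho$. For large $p$ this set is simplified, $v=1$, and the witness condition holds
with $D=2$, but both expectations are at most $\sqrt2(1+\log n)$. So the order of
$\log|T|$ in Corollary \ref{orig} is optimal.
\item Threshold vectors. A common witness is also described in \cite{Bed} as a vector
$a(t)\gs0$ such that $\P(|X_i|\gs a_i(t)\;\mbox{for all}\;i\in I(t))\gs e^{-p}$ and
$\sum_{i\in I(t)\sm I(s)}|t_i|a_i(t)\gs B$ for all $s\in S(t)$, with $B$ of order $p$.
This implies (\ref{wit}) with $A=B/e$, so Theorem \ref{main} covers that formulation too.
\item Existence of witnesses. Like \cite{Bed}, we assume that common witnesses exist.
Corollary 4.3 of \cite{BMM1} produces them. From $e^q$ suitably separated supports of
size at most $q/64$ it selects at least $e^{q/2}$ with common threshold vectors of
probability at least $e^{-q}$. Theorem \ref{main} with $p=q/8$ applies to such a family.
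It can therefore replace Lemma 5.2 of \cite{BMM1}, the step which needs negative
association. We do not reprove the selection or the reduction to thin supports, and
neither is used above.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AD} R. Ahlswede, D. E. Daykin, An inequality for the weights of two families of
sets, their unions and intersections, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 183--185.

\bibitem{Bed} W. Bednorz, Some remarks on the Sudakov minoration, arXiv:1404.6045 (2014).

\bibitem{Bed2} W. Bednorz, Suprema of unconditional log-concave processes and the entropy
of exponential tilts, arXiv:2612.33733 (2026).

\bibitem{BMM1} W. Bednorz, R. Martynek, R. Meller, Sudakov minoration for unconditional
log-concave vectors with negatively associated magnitudes, arXiv:2609.30525 (2026).

\bibitem{BMM2} W. Bednorz, R. Martynek, R. Meller, Sudakov minoration for unconditional
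log-concave vectors, arXiv:2609.31782 (2026).

\bibitem{BN} S. G. Bobkov, F. L. Nazarov, On convex bodies and log-concave probability
measures with unconditional basis, \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 1807, Springer, 2003, 53--69.

\bibitem{Bor} C. Borell, Convex measures on locally convex spaces, \emph{Ark. Mat.} 12
(1974), 239--252.

\bibitem{CM} D. Cordero-Erausquin, B. Maurey, Some extensions of the Pr\'ekopa--Leindler
inequality using Borell's stochastic approach, \emph{Studia Math.} 238 (2017), 201--233.

\bibitem{Gar} R. J. Gardner, The Brunn--Minkowski inequality, \emph{Bull. Amer. Math.
Soc.} 39 (2002), 355--405.

\bibitem{GK} E. D. Gluskin, S. Kwapie\'n, Tail and moment estimates for sums of
independent random variables with logarithmically concave tails, \emph{Studia Math.} 114
(1995), 303--309.

\bibitem{Kla} B. Klartag, A Berry--Esseen type inequality for convex bodies with an
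unconditional basis, \emph{Probab. Theory Related Fields} 145 (2009), 1--33.

\bibitem{Lat1} R. Lata{\l}a, Sudakov minoration principle and supremum of some processes,
\emph{Geom. Funct. Anal.} 7 (1997), 936--953.

\bibitem{Lat2} R. Lata{\l}a, Sudakov-type minoration for log-concave vectors,
\emph{Studia Math.} 223 (2014), 251--274.

\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MMR} M. Madiman, J. Melbourne, C. Roberto, Four function theorems through optimal
transport and entropic analogs, arXiv:2512.19003 (2025).

\bibitem{MZ} D. Mikulincer, I. Zadik, A dimension-free bound for isoperimetry of
unconditional log-concave measures, arXiv:2609.38295 (2026).

\bibitem{Sud} V. N. Sudakov, Gaussian measures, Cauchy measures and $\va$-entropy,
\emph{Soviet Math. Dokl.} 10 (1969), 310--313.

\bibitem{Tal1} M. Talagrand, Regularity of infinitely divisible processes, \emph{Ann.
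Probab.} 21 (1993), 362--432.

\bibitem{Tal2} M. Talagrand, The supremum of some canonical processes, \emph{Amer. J.
Math.} 116 (1994), 283--325.

\end{thebibliography}

\end{document}
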